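\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\I}{\mathbf I}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Polynomial-time rates of convergence for sparse reduced rank regression with dependent sub-Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately sparse reduced rank regression can be carried out in polynomial time when the signal strength is unrestricted and the errors are only known to be sub-Gaussian. With $p$ predictors, $s$ of them relevant, $q$ responses and rank $r$, we identify the term that has to be added to the minimax rate as
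\[
\Gamma=\inf_{k\ge1}\Big[s^{k-1}\max\big\{\sqrt p\,(rq)^{k/2},\ p\,r^{\lceil k/2\rceil}\big\}\Big]^{1/k}.
\]
It equals $s\sqrt{rq}$ when $s\le\sqrt p$ and has infinitely many phases when $s>\sqrt p$. An estimator computed from two convex programs attains this rate up to logarithmic factors, for every rank, whenever $\min(s,q)\le\sqrt p$. In the remaining case it loses at most a factor $\sqrt r$. A lower bound for low-degree polynomials matches $\Gamma$ up to an arbitrarily small power of $p$, already for errors with independent and identically distributed rows.
\end{abstract}

\noindent\textbf{Keywords:} computational lower bound; group Lasso; high dimensional regression; minimax; multivariate regression; sum of squares

\section{The Model}\label{sec:model}

Consider $q$ responses and $p\ge3$ predictors observed on $n$ units, and write
\begin{equation}\label{eq:model}
\Y=\X\bC^0+\bE .
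\end{equation}
Here $\X$ is a fixed $n\times p$ design and $\bE$ is an $n\times q$ error matrix. The $p\times q$ coefficient matrix $\bC^0$ has at most $s$ nonzero rows and rank at most $r$, where $1\le r\le\min(s,q)$ and $s\le p$. The loss of an estimator $\widehat\bC$ is $\|\X\widehat\bC-\X\bC^0\|^2$, where $\|\cdot\|$ is the Frobenius norm. We write $\bC_j$ for the $j$-th row of $\bC$ and $\X_j$ for the $j$-th column of $\X$.

\citet{chen12} and \citet{bunea12} proposed estimators of the form
\begin{equation}\label{eq:rcgl}
\mathop{\rm argmin}_{\operatorname{rank}(\bC)\le r}\ \|\Y-\X\bC\|^2+\sum_{j=1}^p\lambda_j\|\bC_j\|.
\end{equation}
\citet{he16} showed that, with adaptive weights, the global minimizer attains the oracle rate $r(q+s-r)$. Their assumption on the errors is weak: the rows of $\bE$ are drawn independently from an unknown sub-Gaussian distribution, so the responses may depend on one another in any way. Their result has two limitations. Problem \eqref{eq:rcgl} is not convex, and no efficient method is known to solve it in general. Moreover, their conditions force $n\|\bC^0_j\|^2\gg s^2q\log p$ for every relevant predictor, and signals of that size can be found without using the rank.

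With no condition on the signal, the minimax rate for well-conditioned designs is
\[
\psi=r(q+s)+s\log(ep/s),
\]
and exhaustive search attains it under any sub-Gaussian errors \citep{she19}. The best uniform guarantees that we know for efficient procedures use only one of the two structures. They are $s(q+\log p)$ for the group Lasso \citep{lounici11} and $r(p+q)$ for reduced rank regression \citep{bunea11}. The efficient procedures of \citet{ma14} and \citet{yu18} use both structures, but their guarantees require the nonzero singular values of the signal to be large.

The purpose of this paper is to find the rate that is attainable in polynomial time under the design and error conditions of \citet{he16}, with no condition on the signal. We (i) construct an efficient estimator that improves on both of the above guarantees by powers of the dimensions, and (ii) prove a matching lower bound in the low-degree polynomial framework.

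The closest earlier results concern certificates for the sparse singular values of a Gaussian matrix, which correspond to $r=1$. \citet{dorsi20} obtained the bound $s(p/s)^{1/k}$ when $q^k$ is smaller than $p$, together with low-degree lower bounds. \citet{dhpt25b} determined, up to small powers, when the spectral bound can be improved. Our certificate allows a growing rank, where odd and even $k$ behave differently, and it covers the phases with $q^k>p$. We borrow three ideas. The passage from Gaussian to sub-Gaussian errors by Talagrand's comparison theorem is due to \citet{dhpt25a}. Applying the Cauchy--Schwarz inequality and deleting the diagonal before flattening a tensor is the method of \citet{ge15} and \citet{barak16}. Matching moments on a hidden subspace follows \citet{dks17}.

\section{Main Results}\label{sec:main}

We use $C$ and $c$ for positive constants whose values may change from line to line. The following conditions are needed.

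\begin{condition}\label{con:re}
There are $\kappa\in(0,1]$ and a set $S$ of $s$ indices, containing the nonzero rows of $\bC^0$, such that $\|\X B\|^2\ge\kappa\sum_{j\in S}\|B_j\|^2$ for every $p\times q$ matrix $B$ with $\sum_{j\notin S}\|B_j\|\le2\sum_{j\in S}\|B_j\|$.
\end{condition}

\begin{condition}\label{con:op}
$\|\X\|_\op\le1$.
\end{condition}

\begin{condition}\label{con:sg}
$\E\exp\ip{\bE}{B}\le\exp(\|B\|^2/2)$ for every $n\times q$ matrix $B$.
\end{condition}

\begin{condition}\label{con:poly}
$p\le q^K$ for a constant $K$.
\end{condition}

After $\X$ and $\Y$ are rescaled, Conditions \ref{con:re} and \ref{con:op} are Conditions (1) and (2) of \citet{he16}. Condition \ref{con:sg} is weaker than their Condition (3), since it also allows the rows of $\bE$ to be dependent. Condition \ref{con:poly} serves to keep the running time polynomial.

For integers $k\ge1$ put
\begin{equation}\label{eq:Gamma}
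\Gamma_k=\Big[s^{k-1}\max\big\{\sqrt p\,(rq)^{k/2},\ p\,r^{\lceil k/2\rceil}\big\}\Big]^{1/k},\qquad \Gamma=\inf_{k\ge1}\Gamma_k .
\end{equation}
Taking $k=1$ and $k\to\infty$ shows that $\Gamma\le\min\{r(p+q),s\sqrt{rq}\}$.

The estimator takes $s$ and $r$ as given. It is based on a convex relaxation of the set of sparse low rank matrices. Let $w\in\mathbb R^p$, a symmetric $q\times q$ matrix $P$ and a $p\times q$ matrix $\Theta$ be indeterminates, subject to
\begin{equation}\label{eq:axioms}
w_i^2=w_i,\quad \sum_iw_i=s,\quad P^2=P,\quad \tr P=r,\quad \|\Theta\|^2=1 .
\end{equation}
A \emph{pseudo-expectation} of degree $d$ is a linear functional $\pE$ on polynomials of degree at most $d$ that satisfies $\pE1=1$, is nonnegative on squares, and vanishes on polynomial multiples of the equations \eqref{eq:axioms}. Fix a large even $d$, depending only on $K$. For a $p\times q$ matrix $W$ let
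\[
N(W)=\max_{\pE}\ \pE\ip{\operatorname{diag}(w)WP}{\Theta}.
\]
The first step estimates the row space of $\bC^0$. Let
\begin{equation}\label{eq:step1}
\widehat Q\in\mathop{\rm argmin}_Q\ N(\X^T\Y Q),
\end{equation}
where $Q$ ranges over the symmetric $q\times q$ matrices with eigenvalues in $[0,1]$ and trace $q-r$. This is the usual convex hull of projections \citep{vu13}. Let $\widehat\Pi$ be the projection onto the eigenvectors of $\widehat Q$ with eigenvalue at most $1/2$. Its rank is at most $2r$. The second step is a group Lasso on the projected responses, as in \citet{ma14}:
\begin{equation}\label{eq:step2}
\widehat\bC\in\mathop{\rm argmin}_{\bC=\bC\widehat\Pi}\ \|\Y-\X\bC\|^2+\lambda\sum_{j=1}^p\|\bC_j\|,\qquad \lambda=C_0\sqrt{r+\log(ep/s)},
\end{equation}
where $C_0$ is a large absolute constant. Both steps are convex problems with semidefinite descriptions of size $(npq)^{O(d)}$. As is customary, we regard such problems as solvable in polynomial time and ignore numerical accuracy.

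\begin{theorem}[Upper Bound]\label{thm:upper}
Assume Conditions \ref{con:re}--\ref{con:poly}. If $\min(s,q)\le\sqrt p$, then
\[
\E\|\X\widehat\bC-\X\bC^0\|^2\le C\kappa^{-1}(\log p)^C(\psi+\Gamma),
\]
where $C$ depends only on $K$. If $\min(s,q)>\sqrt p$, the same holds with $\sqrt r\,\Gamma$ in place of $\Gamma$.
\end{theorem}

\begin{remark}
If $s\le\sqrt p$, then $\Gamma=s\sqrt{rq}$. This is the geometric mean of the term $sr$ in the minimax rate and the term $sq$ in the group Lasso rate. For example, when $s=q=p^{1/2}$ and $r=p^{1/4}$, the earlier guarantees give at best $p$, Theorem \ref{thm:upper} gives $p^{7/8}$, and the minimax rate is $p^{3/4}$, all up to logarithms. Every $k$ is needed in \eqref{eq:Gamma}: if $r=1$, $q^k=p$ and $\sqrt p<s<p$, then $k$ is the unique minimizer and $\Gamma=s(p/s)^{1/k}$.
\end{remark}

\begin{remark}\label{rem:wide}
For columns of equal length, Conditions \ref{con:re} and \ref{con:op} with fixed $\kappa$ imply $p=O(n)$. This restriction can be removed for the bound $C\kappa^{-1}(\log p)^C(\psi+s\sqrt{rq})$. A variant of \eqref{eq:step1} attains it under Conditions \ref{con:re} and \ref{con:sg} and $\max_j\|\X_j\|\le1$ alone. The proof is given in Section \ref{sec:proofs}.
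\end{remark}

The term $\psi$ is unavoidable for any estimator, so a computational lower bound is needed only when $\Gamma$ is much larger than $\psi$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\gamma>0$. Let $p\to\infty$ with $\Gamma\ge2p^\gamma\psi$, and let $n=p$ and $\X=\I_p$. There are a constant $c>0$ and distributions $\mathbb P_0,\mathbb P_1$ for the data in \eqref{eq:model} with the following properties:
\begin{enumerate}
\item Under $\mathbb P_0$, $\bC^0=0$ and the error distribution is fixed. Under $\mathbb P_1$, $\bC^0$ and the error distribution are first drawn at random. In both cases, given these, the rows of $\bE$ are independent and identically distributed and Condition \ref{con:sg} holds.
\item With $\mathbb P_1$-probability approaching one, $\bC^0$ has rank at most $r$, has at most $s$ nonzero rows, and satisfies $\|\bC^0\|^2\ge cp^{-\gamma}\Gamma$.
\item Uniformly over polynomials $f$ of degree at most $p^c$ in the entries of $\Y$,
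\[
|\E_1f-\E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.
\]
\end{enumerate}
Consequently, any estimator whose maximal risk over such coefficients and errors is $o(p^{-\gamma}\Gamma)$ yields, by thresholding its norm, a test of $\mathbb P_0$ against $\mathbb P_1$ with vanishing error probabilities.
\end{theorem}

\begin{remark}
Theorem \ref{thm:lower} is unconditional, but its interpretation for all efficient estimators is not. Property 3 is the standard evidence that no polynomial-time test succeeds \citep{kwb19}. It is not a proof of this, and the inference fails for some specially constructed problems \citep{hw21}. If it is valid for the present pair, then $\psi+\Gamma$ is the optimal polynomial-time rate, up to arbitrarily small powers of $p$, whenever $\min(s,q)\le\sqrt p$ or $r=p^{o(1)}$. We have not closed the gap of $\sqrt r$ in the remaining case.
\end{remark}

\begin{remark}
Lemma \ref{lem:lasso} below shows that the global minimizer of \eqref{eq:rcgl} with $\lambda_j=\lambda$ has risk $O(\psi/\kappa)$. Theorem \ref{thm:lower} is therefore also evidence that this minimizer cannot be computed efficiently, even on data generated by the model. The dependence among the responses matters for the size of the gap. With standard Gaussian errors and $\X=\I_p$, a row with $\|\bC^0_j\|^2\gg\sqrt{q\log p}+\log p$ is revealed by the norm of the corresponding row of $\Y$, as in \citet{jl09}. For $s\le\sqrt p$, Theorem \ref{thm:lower} hides rows whose squared norm is nearly $\sqrt{rq}$.
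\end{remark}

\section{Preliminary Lemmas}\label{sec:lemmas}

The first lemma handles the group Lasso step. It holds uniformly over row spaces, so no sample splitting is needed.

\begin{lemma}\label{lem:lasso}
Assume Conditions \ref{con:re} and \ref{con:sg} and $\max_j\|\X_j\|\le1$. There is a random variable $\zeta^*$ with $\E\zeta^*\le C\psi/\kappa$ and the following property. If $\bC^*$ vanishes outside the rows in $S$, $\operatorname{rank}(B)\le2r$, and
\begin{equation}\label{eq:basic}
\|\X B\|^2\le2\ip{\bE}{\X B}+\lambda\sum_j(\|\bC^*_j\|-\|\bC_j^*+B_j\|),
\end{equation}
then $\|\X B\|^2\le\zeta^*$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lasso}]
Let $\mu=\lambda/6$, and let $\Pi_J$ project onto the span of $\{\X_j:j\in J\}$. Put
\[
\zeta=\max_{J,V}\{\|\Pi_J\bE V\|^2-\mu^2|J|/2\}\ge0,
\]
where $V$ has at most $2r$ orthonormal columns. For $|J|=m$, $\max_V\|\Pi_J\bE V\|$ is the supremum of $\ip{\bE}{A}$ over matrices $A=\Pi_JA$ of norm one and rank at most $2r$. These have a $1/4$-net of size $36^{2r(m+q+1)}$ \citep[Lemma 3.1]{cp11}. A difference of two of them splits into two orthogonal matrices of rank at most $2r$, so the supremum is at most twice the maximum over the net. Since $\binom pm\le\exp\{m\log(ep/s)+s\}$, for large $C_0$ we get
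\[
\mathbb P(\zeta>8x)\le\sum_{m\ge1}\binom pm e^{Cr(m+q)-\mu^2m/16-x}\le e^{Crq+s-x}.
\]
Hence $\E\zeta\le C(rq+s)$.

Let $V$ be an orthonormal basis of the row space of $B$. Start from $J=\emptyset$, and add an index $j$ to $J$ as long as some $j$ has $\|\X_j^T(\I-\Pi_J)\bE V\|>\mu$. Each addition increases $\|\Pi_J\bE V\|^2$ by at least $\mu^2$. The final set thus has $\|\Pi_J\bE V\|^2\ge\mu^2|J|$, and so $\|\Pi_J\bE V\|^2\le2\zeta$. Splitting $\bE V$ along $\Pi_J$ gives
\[
\ip{\bE}{\X B}\le\sqrt{2\zeta}\,\|\X B\|+\mu(\delta_1+\delta_2),\qquad \delta_1=\sum_{j\in S}\|B_j\|,\quad\delta_2=\sum_{j\notin S}\|B_j\|.
\]
By \eqref{eq:basic}, $\|\X B\|^2\le2\sqrt{2\zeta}\,\|\X B\|+4\mu(2\delta_1-\delta_2)$. Either the last term is negative, or Condition \ref{con:re} gives $\delta_1\le\sqrt{s/\kappa}\,\|\X B\|$. In both cases $\|\X B\|^2\le\zeta^*:=16\zeta+128\mu^2s/\kappa$.
\end{proof}

The other lemmas lead to a bound on $N(G)$, where $G$ is a $p\times q$ standard Gaussian matrix with rows $g_1,\dots,g_p$. We first collect three sets of tools. In them, and in Lemmas \ref{lem:flat} and \ref{lem:powers}, we assume $q\le p$, and all tensor orders and polynomial degrees are bounded in terms of $K$.

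\medskip\noindent\emph{Sums of squares.}
For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares plus multiples of the equations \eqref{eq:axioms}, all of bounded degree. Then $\pE f\le\pE g$ when $d$ is large enough. Equalities between polynomials are understood modulo \eqref{eq:axioms}. Such inequalities can be added and can be multiplied by any polynomial $h\succeq0$. In particular, $0\preceq f\preceq g$ implies $f^t\preceq g^t$. The Cauchy--Schwarz inequality holds in this sense, as do all valid inequalities between quadratic forms or between forms in two variables. For $u_i\succeq0$ we have H\"older's inequalities
\begin{equation}\label{eq:holder}
\Big(\sum_iu_iy_i\Big)^{2t}\preceq\Big(\sum_iu_i\Big)^{2t-1}\sum_iu_iy_i^{2t},\qquad
\Big(\sum_iu_iy_i^2\Big)^{t}\preceq\Big(\sum_iu_i\Big)^{t-1}\sum_iu_iy_i^{2t}.
\end{equation}
They follow by expanding the powers, because $\sum_{j\le2t}x_j^{2t}-2t\prod_{j\le 2t}x_j$ is a sum of squares \citep{hurwitz}. For vectors $x_j$ and independent random signs $\varepsilon_j$ we also have
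\begin{equation}\label{eq:khin}
\E_\varepsilon\Big\|\sum_j\varepsilon_jx_j\Big\|^{2t}\preceq(2t)!\,\Big(\sum_j\|x_j\|^2\Big)^t .
\end{equation}
Indeed, each surviving term is a product of inner products over the edges of a multigraph with even degrees. Orient its edges so that in-degrees equal out-degrees, and let $x$ be the tensor product of the vectors at their tails. The term equals $\ip{x}{\pi x}\preceq\|x\|^2$, where $\pi$ permutes tensor factors. Each multiset of tails arises from at most $(2t)!$ terms.

\medskip\noindent\emph{Logarithmic factors.}
The symbol $\Lambda$ denotes a random variable, changing from line to line, with $\Lambda\ge1$ and $\|\Lambda\|_{L^t}\le C(t+\log p)^C$ for all $t\ge1$. This class is closed under sums, products, averages, and maxima of $p^C$ members with common constants. By hypercontractivity, a vector-valued Gaussian polynomial $f$ of bounded degree satisfies $\|f\|^2\le\Lambda\,\E\|f\|^2$. For matrices of order at most $p^C$ we use the matrix Rosenthal and Khintchine inequalities \citep[Appendix A]{cgt12}:
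\begin{align}
\Big\|\,\big\|\textstyle\sum_iA_i\big\|_\op\Big\|_{L^t}&\le2\big\|\textstyle\sum_i\E A_i\big\|_\op+C(t+\log p)\big\|\max_i\|A_i\|_\op\big\|_{L^t},\label{eq:ros}\\
\Big\|\,\big\|\textstyle\sum_i\varepsilon_iA_i\big\|_\op\Big\|_{L^t}&\le C\sqrt{t+\log p}\ \big\|\textstyle\sum_iA_i^2\big\|_\op^{1/2}.\label{eq:nck}
\end{align}
The $A_i$ are independent and positive semidefinite in \eqref{eq:ros}, and fixed and symmetric in \eqref{eq:nck}.

\medskip\noindent\emph{Hermite tensors.}
Define symmetric tensors $H_m(g)$ by
\[
\exp(\ip\xi g-\|\xi\|^2/2)=\sum_{m\ge0}\ip{H_m(g)}{\xi^{\otimes m}}/m!.
\]
For standard Gaussian $g$, different orders are orthogonal and $\E\ip{H_m(g)}T^2\le m!\|T\|^2$. We write $M_i=H_2(g_i)=g_ig_i^T-\I$. For symmetric $R$ and $T$, the product formula \citep{janson97} reads
\begin{equation}\label{eq:product}
\ip{H_2}R\ip{H_m}T=\ip{H_{m+2}}{R\otimes T}+2m\ip{H_m}{R\otimes_1T}+m(m-1)\ip{H_{m-2}}{R\otimes_2T}.
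\end{equation}
Here $\otimes_j$ contracts $j$ indices, and $\|R\otimes_jT\|^2\preceq\|R\|^2\|T\|^2$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:flat}
For all $i\ne j$ and all $T$,
\begin{equation}\label{eq:frame}
\begin{gathered}
\|H_m(g_i)\|^2\le\Lambda q^m,\qquad \ip{H_m(g_i)}{H_m(g_j)}^2\le\Lambda q^m,\\
\sum_i\ip{H_m(g_i)}T^2\le\Lambda(p+q^m)\|T\|^2 .
\end{gathered}
\end{equation}
Let $F_i$ be $H_m(g_i)$ arranged as a $q^{m-l}\times q^l$ matrix, where $q^l\le p$. For vectors $v$ and $x$ of indeterminates,
\begin{equation}\label{eq:flat}
\Big\|\sum_iv_iF_ix\Big\|^2\preceq\sum_iv_i^2\|F_ix\|^2+\Lambda\big(p+\sqrt{pq^m}\big)\|v\|^2\|x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
The first two bounds in \eqref{eq:frame} follow from hypercontractivity, and the third follows from \eqref{eq:ros}.

The terms with $i\ne j$ on the left of \eqref{eq:flat} add up to $(v\otimes x)^T\mathcal B(v\otimes x)$, where $\mathcal B$ has zero diagonal blocks and $(i,j)$ block $F_j^TF_i$. The order of the two factors is important. It suffices to bound $\|\mathcal B\|_\op$. Now $\mathcal B$ is four times the average, over all subsets $J$, of its restriction to $J\times J^c$. Fix $J$. The block rows $B_i=(F_j^TF_i)_{j\notin J}$, $i\in J$, are independent given $(g_j)_{j\notin J}$. For $\mathbf x=(x_j)_{j\notin J}$ and coordinate vectors $e_b$,
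\begin{align*}
\E_{g_i}\|B_i\mathbf x\|^2&=\sum_b\E_{g_i}\Big\langle F_i,\sum_{j\notin J}F_je_bx_j^T\Big\rangle^2\\
&\le m!\sum_{j,j'\notin J}\ip{F_j}{F_{j'}}\ip{x_j}{x_{j'}}\le\Lambda(p+q^m)\|\mathbf x\|^2,
\end{align*}
where the last step bounds the Gram matrix of the $F_j$ by \eqref{eq:frame}.

Next, given $g_i$, $B_iB_i^T=\sum_{j\notin J}F_j^TF_iF_i^TF_j$ is a sum of independent matrices. The same calculation gives $\E_{g_j}\|F_i^TF_jx\|^2\le m!\|F_i\|^2\|x\|^2$. So each summand has mean of norm at most $\Lambda q^m$ and, by hypercontractivity, has norm at most $\|F_i^TF_j\|^2\le\Lambda q^{m+l}$. By \eqref{eq:ros}, $\max_i\|B_i\|_\op^2\le\Lambda pq^m$. A second use of \eqref{eq:ros} gives $\|\sum_{i\in J}B_i^TB_i\|_\op\le\Lambda p(p+q^m)$. Averaging over $J$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:powers}
Let $a\ge1$ satisfy $q^{2a}\le p$, let $h=a+1$, and fix $J\subseteq\{1,\dots,p\}$. Let $R$ be a symmetric matrix and $v$ a vector of indeterminates, and put $y_i=\ip{M_i}R$ and $\rho=\|R\|^2$. Then
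\begin{align}
\sum_iy_i^{2a}&\preceq\Lambda p\rho^a,\label{eq:A}\\
\Big(\sum_iv_iy_i^h\Big)^2&\preceq\Lambda\rho^a\Big\{(p+\sqrt p\,q^h)\rho\|v\|^2+q^{2a}\sum_iv_i^2y_i^2\Big\},\label{eq:B}\\
\Big\|\sum_{i\in J}y_i^{2a}M_i\Big\|^2&\preceq\Lambda\Big\{(p^2+pq^{2a+1})\rho^{2a}+q^2\sum_{i\in J}y_i^{4a}\Big\}.\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:powers}]
By \eqref{eq:product} and induction on $t$,
\begin{equation}\label{eq:wick}
y_i^t=\sum_{j=0}^t\ip{H_{2j}(g_i)}{T_{t,j}},\qquad\|T_{t,j}\|^2\preceq C\rho^t,
\end{equation}
where the symmetric tensors $T_{t,j}$ are polynomials in $R$ and $T_{t,t}$ is the symmetrization of $R^{\otimes t}$. Stack $H_0(g_i),H_2(g_i),\dots,H_{2a}(g_i)$ into a vector $\Phi_i$, and put $A_i=\Phi_i\Phi_i^T$. By \eqref{eq:frame},
\begin{equation}\label{eq:Phi}
\Big\|\sum_iA_i\Big\|_\op\le\Lambda p,\qquad\Big\|\sum_iA_i^2\Big\|_\op\le\Lambda pq^{2a}.
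\end{equation}
With $\tau=(T_{a,0},\dots,T_{a,a})$ we have $y_i^{2a}=\tau^TA_i\tau$, and \eqref{eq:A} follows.

For \eqref{eq:B}, arrange $H_{2h}(g_i)$ as a $q^{2a}\times q^2$ matrix $F_i$ and view $R$ as a vector. By \eqref{eq:wick}, $y_i^h=\ip{F_iR}{R^{\otimes a}}+\ip{\Phi_i}{\tau'}$ with $\|\tau'\|^2\preceq C\rho^h$. Therefore
\[
\Big(\sum_iv_iy_i^h\Big)^2\preceq2\rho^a\Big\|\sum_iv_iF_iR\Big\|^2+\Lambda p\rho^h\|v\|^2 .
\]
Formula \eqref{eq:product} with $m=2a$, together with \eqref{eq:frame}, gives $\|F_iR\|^2\le\Lambda q^{2a}(y_i^2+\rho)$. This is an inequality between quadratic forms in $R$. Now \eqref{eq:flat} with $m=2h$ and $l=2$ gives \eqref{eq:B}.

For \eqref{eq:C}, let $\xi_i=y_i^{2a}M_i$. Its expectation over $g_i$ is $\bar\xi=2T_{2a,1}$, so $\|\bar\xi\|^2\preceq C\rho^{2a}$. Hence
\[
\Big\|\sum_{i\in J}\xi_i\Big\|^2\preceq Cp^2\rho^{2a}+\Lambda q^2\sum_{i\in J}y_i^{4a}+2\sum_{i\ne j\in J}\ip{\xi_i-\bar\xi}{\xi_j-\bar\xi}.
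\]
The last sum is $(\tau\otimes\tau)^T\mathcal A(\tau\otimes\tau)$, where
\[
\mathcal A=\sum_{i\ne j\in J}\sum_b\bar A_{i,b}\otimes\bar A_{j,b},\qquad \bar A_{i,b}=(M_i)_bA_i-\E\{(M_i)_bA_i\},
\]
and $b$ runs over the $q^2$ entries. As in the previous proof, $\mathcal A$ is four times the average over $J'\subseteq J$ of the sum restricted to $i\in J'$, $j\in J\setminus J'$. Symmetrize first in $i$ and then in $j$. The $L^t$ norm of the restricted sum is then at most four times that of
\[
\sum_{i\in J'}\varepsilon_iA_i\otimes B_i,\qquad B_i=\sum_{j\in J\setminus J'}\varepsilon_j\ip{M_i}{M_j}A_j .
\]
By \eqref{eq:nck}, \eqref{eq:frame} and \eqref{eq:Phi}, $\max_i\|B_i\|_\op\le\Lambda q\sqrt{pq^{2a}}$. Applying \eqref{eq:nck} to the outer sum gives another factor $\Lambda\sqrt{pq^{2a}}$. Thus $\|\mathcal A\|_\op\le\Lambda pq^{2a+1}$, which proves \eqref{eq:C}.
\end{proof}

The next lemma is the main step in the upper bound.

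\begin{lemma}\label{lem:cert}
Assume Condition \ref{con:poly}. If $\min(s,q)\le\sqrt p$, then
\[
\E N(G)^2\le C(\log p)^C(rq+rs+\Gamma).
\]
Otherwise the same holds with $\sqrt r\,\Gamma$ in place of $\Gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Let $z_i=g_i^TPg_i=\|Pg_i\|^2\succeq0$ and $Z=\sum_iw_iz_i$. Note that $z_i=r+\ip{M_i}P$ and $\|P\|^2=r$. By the Cauchy--Schwarz inequality, $N(G)^2\le\max_{\pE}\pE Z$. Put
\[
\beta=\max(rs,2\Gamma),\qquad\alpha=\beta/(s\sqrt r)\ge\sqrt r .
\]
Let $k$ be the smallest index with $\Gamma_k\le\beta$, that is, with
\begin{equation}\label{eq:k}
s\alpha^k\ge\sqrt{pq^k}\qquad\text{and}\qquad s\alpha^k\ge p\,r^{\lceil k/2\rceil-k/2}.
\end{equation}
If $q>p$ or $k=1$, it is enough to use $Z\preceq r\|G\|_\op^2$, whose right side has mean at most $Cr(p+q)$. Assume from now on that $q\le p$ and $k\ge2$.

\medskip\noindent\emph{Case 1: $\alpha\ge\sqrt q$.}
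Let $B=\sum_iw_ig_ig_i^T$, so that $Z^2\preceq r\|PB\|^2$. Separate the terms with $i=j$, and use $2xy\preceq x^2+y^2$ on the others, to get
\[
\|PB\|^2=\sum_{i,j}w_iw_j\ip{g_i}{g_j}\,g_i^TPg_j\preceq\Lambda qZ+\Lambda s^2q+\tfrac12\|PBP\|^2 .
\]
Since $\|PBP\|^2\preceq\|PB\|^2$, we obtain $Z^2\preceq\Lambda(rqZ+rs^2q)$. As $(\pE Z)^2\le\pE Z^2$, this gives $\pE Z\le\Lambda(rq+s\sqrt{rq})\le\Lambda(rq+\beta)$.

\medskip\noindent\emph{Case 2: $\alpha<\sqrt q$ and $k=2$.}
Here \eqref{eq:k} implies $s>\sqrt p$. If $q^2\le p$, then \eqref{eq:frame} gives
\[
(Z-rs)^2\preceq s\sum_i\ip{M_i}P^2\preceq\Lambda rsp\le\Lambda\beta^2 .
\]
If $q^2>p$, then $\Gamma_j$ is increasing for $j\ge2$, and $\Gamma_1>\beta$, so $\Gamma=\Gamma_2=(rsq\sqrt p)^{1/2}$. Apply \eqref{eq:flat} with $m=2$, $l=1$ and $v=w$ to each column of $P$. Since $\|M_iP\|^2\preceq\Lambda qz_i+2r$,
\[
(Z-rs)^2\preceq r\Big\|\sum_iw_iM_iP\Big\|^2\preceq\Lambda r(qZ+rsq\sqrt p).
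\]
Hence $\pE Z\le\Lambda(rq+rs+\sqrt r\,\Gamma)$. This is the only place where $\sqrt r$ is lost.

\medskip\noindent\emph{Case 3: $\alpha<\sqrt q$ and $k\ge3$.}
Write $k=2a+1$ or $k=2a+2$ with $a\ge1$, and put $h=a+1$. Because $\alpha<\sqrt q$, the first inequality in \eqref{eq:k} holds at all smaller indices. By minimality of $k$, the second fails at index $2a$. So $\sqrt{pq^{2a}}\le s\alpha^{2a}<p$, and it follows that
\begin{equation}\label{eq:range}
q^{2a}\le p,\qquad s\alpha^2\ge q\sqrt p\ge q^2,\qquad\alpha^{k-2a}\ge\sqrt{q^k/p}.
\end{equation}
In particular $k\le K+2$.

We cannot apply Lemma \ref{lem:powers} directly with $R=P$, because $P$ may be aligned with a few of the $g_i$, which makes the diagonal term in \eqref{eq:C} too large. We instead build $R$ from one half of the rows and test it on the other half. Put
\[
u_i=w_iz_i/\beta\succeq0,\qquad U=s\sum_iu_i^2 .
\]
Since $u_i=w_iu_i$, we have $(Z/\beta)^2=(\sum_iu_i)^2\preceq U$. It is therefore enough to prove $\pE U\le\Lambda$. For $J\subseteq\{1,\dots,p\}$ define
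\[
R_J=\frac1\alpha\sum_{j\notin J}u_jM_j,\qquad\rho_J=\|R_J\|^2,\qquad y_i=\ip{M_i}{R_J},\qquad\chi_J=\frac1\alpha\sum_{i\in J}u_iy_i .
\]
We claim that, for an integer $t$ depending only on $k$,
\begin{equation}\label{eq:claim}
\chi_J^{2t}\preceq\Lambda(1+U)^t(\rho_J+U)^t,
\end{equation}
where $\Lambda$ may depend on $J$ but its constants do not.

For $i\in J$, the Cauchy--Schwarz inequality and \eqref{eq:frame} give
\[
y_i^2\preceq\alpha^{-2}\Big(\sum_{j\notin J}w_j\ip{M_i}{M_j}^2\Big)\sum_ju_j^2\preceq\Lambda q^2U/\alpha^2 .
\]
Let $\Sigma_1=\sum_{i\in J}y_i^{2h}$ and $\mu=p+\sqrt p\,q^h+q^{2h}/\alpha^2$. Substituting $R=R_J$ and $v_i=y_i^h1\{i\in J\}$ in \eqref{eq:B} gives $\Sigma_1^2\preceq\Sigma_1\cdot\Lambda\mu(\rho_J+U)^h$. By $2xy\preceq x^2+y^2$,
\begin{equation}\label{eq:S1}
\Sigma_1^2\preceq\Lambda\mu^2(\rho_J+U)^{2h}.
\end{equation}

Suppose that $k=2h$ is even. By \eqref{eq:range}, $\alpha^2\ge q^h/\sqrt p$, so \eqref{eq:k} gives $\mu\le3s\alpha^{2h}$. By the Cauchy--Schwarz inequality and \eqref{eq:holder},
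\[
\chi_J^{2h}\preceq\Big(\frac U{s\alpha^2}\sum_{i\in J}w_iy_i^2\Big)^h\preceq\frac{U^h\Sigma_1}{s\alpha^{2h}} .
\]
Squaring and using \eqref{eq:S1} proves \eqref{eq:claim} with $t=2h$.

Suppose that $k=2a+1$ is odd. By \eqref{eq:range}, $\alpha^2\ge q^k/p$ and $q^a\le\sqrt p$, so $\mu\le3pq$. Let
\[
\Sigma_2=\sum_{i\in J}z_iy_i^{2a}=r\sum_{i\in J}y_i^{2a}+\Big\langle P,\sum_{i\in J}y_i^{2a}M_i\Big\rangle .
\]
Since $y_i^2\preceq\Lambda q^2\rho_J$, we have $\sum_{i\in J}y_i^{4a}\preceq\Lambda(q^2\rho_J)^{a-1}\Sigma_1$. Then \eqref{eq:A} and \eqref{eq:C} give
\[
\Sigma_2^2\preceq\Lambda\big\{(r^2p^2+rpq^k)\rho_J^{2a}+rq^{2a}\rho_J^{a-1}\Sigma_1\big\}.
\]
By \eqref{eq:k}, both $r^2p^2$ and $rpq^k$ are at most $r(s\alpha^k)^2=(\beta\alpha^{2a})^2$. Squaring and using \eqref{eq:S1} yields $\Sigma_2^4\preceq\Lambda(\beta\alpha^{2a})^4(\rho_J+U)^{4a}$. On the other hand, \eqref{eq:holder} and $u_i\preceq z_i/\beta$ give
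\[
\chi_J^{2a}\preceq\Big(\sum_iu_i\Big)^{2a-1}\frac{\Sigma_2}{\beta\alpha^{2a}} .
\]
Taking fourth powers, $\chi_J^{8a}\preceq\Lambda U^{4a-2}(\rho_J+U)^{4a}$. This proves \eqref{eq:claim} with $t=4a$.

It remains to average over a uniformly random $J$. Put $R=R_\emptyset$, $\rho=\|R\|^2$ and $\delta=\alpha^{-2}\sum_ju_j^2\|M_j\|^2$. By \eqref{eq:frame} and \eqref{eq:range}, $\delta\preceq\Lambda U$. Since $\rho=4\E_J\chi_J+\delta$, \eqref{eq:holder} and \eqref{eq:claim} give, for any constant $\eta>0$,
\[
\rho^{2t}\preceq C\,\E_J\chi_J^{2t}+C\delta^{2t}\preceq\eta\,\E_J\rho_J^{2t}+\Lambda(1+U)^{2t}.
\]
Also $2R_J=R+\alpha^{-1}\sum_j\varepsilon_ju_jM_j$ with independent random signs, so \eqref{eq:khin} gives $\E_J\rho_J^{2t}\preceq C(\rho^{2t}+\delta^{2t})$. Choosing $\eta$ small, we conclude that
\begin{equation}\label{eq:rho}
\rho^{2t}\preceq\Lambda(1+U^{2t}).
\end{equation}
Finally, $u_iz_i=\beta u_i^2$ shows that
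\[
U=\frac{\ip RP}{\sqrt r}+\frac{\sqrt r}\alpha\sum_iu_i,\qquad\text{and hence}\qquad U^2\preceq2\rho+2U .
\]
Together with \eqref{eq:rho}, this gives $U^{4t}\preceq\Lambda(1+U^{2t})$. Thus $(\pE U^{2t})^2\le\Lambda(1+\pE U^{2t})$, which implies $\pE U\le\Lambda$ and $\pE Z\le\Lambda\beta$. In every case $\Lambda$ does not depend on $\pE$, so taking expectations completes the proof.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first bound the part of the signal lost in \eqref{eq:step1}, then pass to Gaussian errors, and finally treat \eqref{eq:step2}.

The function $N$ is the support function of a bounded symmetric convex set $\mathcal K$ that does not depend on the data. The equations \eqref{eq:axioms} are invariant under $(P,\Theta)\mapsto(O^TPO,\Theta O)$ for orthogonal $O$, so $N(WO)=N(W)$. Every contraction is a convex combination of orthogonal matrices. Hence $N(WQ)\le N(W)$ whenever $\|Q\|_\op\le1$. Evaluation at a real solution of \eqref{eq:axioms} is a pseudo-expectation. So if $W$ has rank at most $r$, then $N(W)^2\ge\sum_{j\in S}\|W_j\|^2$.

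Let $F=\X\bC^0$. Its columns lie in the range of the submatrix $\X_S$, whose least singular value is at least $\sqrt\kappa$ by Condition \ref{con:re}. Let $Q_0$ be a projection of rank $q-r$ with $FQ_0=0$. Then
\begin{align*}
\sqrt\kappa\,\|F\widehat Q\|\le\|\X_S^TF\widehat Q\|\le N(\X^TF\widehat Q)&\le N(\X^T\Y\widehat Q)+N(\X^T\bE)\\
&\le N(\X^T\Y Q_0)+N(\X^T\bE)\le2N(\X^T\bE).
\end{align*}
The matrix $4\widehat Q^2-(\I-\widehat\Pi)$ is positive semidefinite, so
\begin{equation}\label{eq:bias}
\|F(\I-\widehat\Pi)\|^2\le16\,N(\X^T\bE)^2/\kappa .
\end{equation}

By Conditions \ref{con:op} and \ref{con:sg}, $W=\X^T\bE$ satisfies $\E\exp\ip WB\le\exp(\|B\|^2/2)$ for all $B$. For any such $W$ and any bounded symmetric set $\mathcal K$, the generic chaining tail bound and the majorizing measure theorem \citep[Chapter 2]{talagrand14} give
\[
\E\sup_{B\in\mathcal K}\ip WB^2\le C\Big(\E\sup_{B\in\mathcal K}\ip GB\Big)^2 .
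\]
Thus $\E N(\X^T\bE)^2\le C\,\E N(G)^2$, which is bounded by Lemma \ref{lem:cert}.

Now let $\bC^*=\bC^0\widehat\Pi$ and $B=\widehat\bC-\bC^*$. The matrix $\bC^*$ is feasible in \eqref{eq:step2} and vanishes outside $S$. Since $B=B\widehat\Pi$, its rank is at most $2r$ and $\X B$ is orthogonal to $F(\I-\widehat\Pi)$. Comparing the objective in \eqref{eq:step2} at $\widehat\bC$ and at $\bC^*$ therefore gives \eqref{eq:basic}. By Lemma \ref{lem:lasso} and \eqref{eq:bias},
\[
\|\X\widehat\bC-F\|^2=\|\X B\|^2+\|F(\I-\widehat\Pi)\|^2\le\zeta^*+16N(\X^T\bE)^2/\kappa .
\]
Taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:wide}]
In \eqref{eq:step1}, replace $N(\X^T\Y Q)$ by $N'(\Y Q)$, where $N'(W)=\max_H\|H^{1/2}W\|$. Here $H=\X A\X^T$ ranges over the symmetric matrices with eigenvalues in $[0,1]$, $\tr H\le r$ and $\sum_{j,l}|A_{jl}|\le s\sqrt r$.

The projection onto the column space of $F$, multiplied by $\kappa$, is feasible: it corresponds to an $A$ supported on $S\times S$ with rank at most $r$ and $\|A\|_\op\le1$. Thus $N'(FQ)\ge\sqrt\kappa\|FQ\|$. For an $n\times q$ standard Gaussian matrix $G$, hypercontractivity gives
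\[
N'(G)^2\le rq+s\sqrt r\max_{j,l}|\X_j^T(GG^T-q\I)\X_l|\le rq+\Lambda s\sqrt{rq}.
\]
Since $N'$ is a seminorm invariant under right multiplication by orthogonal matrices, the preceding proof applies with $\bE$ in place of $\X^T\bE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The error distribution is built to do two things. A random scale conceals the effect of the signal on the row norms, and a perturbation cancels its effect on the remaining moments of order below $2k$. We choose the parameters, construct this distribution, and then bound the Hermite coefficients of the data. Constants depend only on $\gamma$, and $p$ is large.

\medskip\noindent\emph{Parameters.}
Since $2p^\gamma\psi\le\Gamma\le\min\{r(p+q),s\sqrt{rq}\}$, we have $q\le p$ and $s\ge p^\gamma$. Put
\[
\alpha_0=\frac\Gamma{2s\sqrt r},\quad\alpha=p^{-\gamma}\alpha_0,\quad\theta=\frac\alpha{\sqrt r},\quad b=\frac{\theta r}q,\quad\epsilon=\frac s{16p},\quad\omega=\frac{2\epsilon}{1-\epsilon}.
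\]
Then $\alpha_0\le\sqrt q$, $\theta\ge1$, $b\le p^{-\gamma}$ and $\omega\le1/6$. Let $k\ge1$ be the smallest index with $s\alpha_0^k\ge p\,r^{\lceil k/2\rceil-k/2}$. As $\alpha_0\ge p^\gamma\sqrt r$, we have $k\le\lceil1/\gamma\rceil$. Because $\Gamma_k>s\sqrt r\,\alpha_0$,
\begin{equation}\label{eq:lowk}
s\alpha_0^k\le\sqrt{pq^k}.
\end{equation}
If $k\ge2$, minimality gives
\begin{equation}\label{eq:lowk1}
\epsilon\alpha^{k-1}\le p^{-\gamma}\quad(k\text{ odd}),\qquad\epsilon\alpha^{k-1}\le p^{-\gamma}\sqrt r\quad(k\text{ even}).
\end{equation}

Let $P$ now be a uniformly random projection of rank $r$ in $\mathbb R^q$, and let $\Delta=P-(r/q)\I$. Then $\tr\Delta=0$, $\|\Delta\|_\op\le1$ and $\|\Delta\|^2\le r$. Put $L=\lfloor1/b\rfloor$ and $t_l=1+lb$ for $0\le l\le L+1$. For a function $f$ of one variable $x$, let $[l,f]$ denote the signed measure on $\mathbb R^q$ with Laplace transform
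\[
\xi\mapsto\exp(t_l\|\xi\|^2/2)\,f(\xi^T\Delta\xi/2).
\]
We use three facts, each checked by comparing transforms:
\begin{itemize}
\item $[l,e^{\pm x/2}]$ is the Gaussian distribution $\mathcal N(0,t_l\I\pm\Delta/2)$;
\item $[l,x^j]$ has density $(2t_l)^{-j}\ip{H_{2j}(y/\sqrt{t_l})}{\Delta^{\otimes j}}$ with respect to $\mathcal N(0,t_l\I)$;
\item the convolution of $[l,f]$ with $\mathcal N(0,\theta P)$ is $[l+1,e^{\theta x}f]$, because $\theta P=b\I+\theta\Delta$.
\end{itemize}

\medskip\noindent\emph{The error distribution.}
Let $\phi_0=1$. For $1\le l\le L$, determine the Taylor coefficients $\phi_{l,0},\dots,\phi_{l,k-1}$ of $\phi_l$ recursively by
\begin{equation}\label{eq:match}
f_l(x):=\frac{\phi_l(x)+\omega e^{\theta x}\phi_{l-1}(x)}{1+\omega}=1+O(x^k),\qquad x\to0 .
\end{equation}
Then $\phi_{l,0}=1$, and $a_l=\sum_{j=1}^{k-1}|\phi_{l,j}|\theta^{-j}$ satisfies $a_l\le\omega(ea_{l-1}+e-1)$. By induction $a_l\le4\omega$, so $|\phi_{l,j}|\le C\epsilon\theta^j$ for $1\le j<k$.

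If $k$ is odd, let $\phi_l$ be the polynomial with these coefficients and put $\omega_l=0$. If $k$ is even, let $\phi_l$ be $\omega_le^{\pm x/2}$ plus a polynomial of degree at most $k-2$. Here $\omega_l\ge0$ and the sign are chosen to produce $\phi_{l,k-1}$, and the polynomial is chosen to produce the lower coefficients. Thus $\omega_l\le C\epsilon\theta^{k-1}$, and \eqref{eq:lowk1} gives $\omega_lr^{(k-2)/2}\le Cp^{-\gamma}$. Since $\theta\ge1$, for either parity $|\phi_l^{(j)}(0)|\le C\epsilon\theta^j$ for all $j\ge1$. With $f_0=1$, Leibniz's rule gives
\begin{equation}\label{eq:derivs}
f_l^{(j)}(0)=0\quad(1\le j<k),\qquad|f_l^{(j)}(0)|\le C\epsilon(2\theta)^j\quad(j\ge k).
\end{equation}

The signed measure $[l,\phi_l]$ is very close to a probability distribution. Indeed,
\[
[l,\phi_l]=\omega_l\,\mathcal N(0,t_l\I\pm\Delta/2)+(1-\omega_l+h_l)\,\mathcal N(0,t_l\I),
\]
where $h_l$ is an even polynomial of degree less than $2k$ with mean zero under $\mathcal N(0,t_l\I)$. Its component of degree $2j$ has $L^2$ norm at most $C(\epsilon\theta^j+\omega_l)r^{j/2}$. Only $j\le k-1$ occurs for odd $k$, and only $j\le k-2$ for even $k$. So \eqref{eq:lowk1} and $\alpha\ge\sqrt r$ give $\|h_l\|_{L^2}\le Cp^{-\gamma}$. By hypercontractivity, $\|h_l1\{|h_l|>1/2\}\|_{L^2}\le\exp(-p^{c_1})$ for some $c_1\in(0,\gamma)$.

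Replace $h_l$ by $h_l1\{|h_l|\le1/2\}$ minus its mean, and call the resulting measure $\nu_l$. It is a symmetric probability distribution within $\exp(-p^{c_1})$ of $[l,\phi_l]$ in variation norm. It is also dominated by $2\mathcal N(0,t_l\I)+\mathcal N(0,t_l\I\pm\Delta/2)$. Therefore
\begin{equation}\label{eq:subg}
\int e^{\ip\xi y}\,d\nu_l=1+\int(\cosh\ip\xi y-1)\,d\nu_l\le1+3(e^{3\|\xi\|^2/2}-1)\le e^{9\|\xi\|^2/2}.
\end{equation}

\medskip\noindent\emph{The two distributions.}
Independently over $i$ and independently of $P$, draw $\eta_i\sim\mathrm{Bernoulli}(\epsilon)$ and an independent $l_i\in\{0,\dots,L\}$ with probabilities proportional to $2^{-l}$. Put $\ell_i=l_i+\eta_i$. Under $\mathbb P_1$, draw $\bC^0_i\sim\mathcal N(0,\eta_i\theta P)$ and $\bE_i\sim\nu_{l_i}$, all conditionally independently. Under $\mathbb P_0$, let $\bC^0=0$ and $\bE_i\sim\mathcal N(0,t_{\ell_i}\I)$. In the end all data are divided by $3$, which does not affect property 3.

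Property 1 follows from \eqref{eq:subg} and $t_{L+1}\le3$. With probability approaching one, $s/32\le\sum_i\eta_i\le s$ and, before the division, $\|\bC^0\|^2\ge\theta rs/64=p^{-\gamma}\Gamma/128$. This is property 2.

\medskip\noindent\emph{The Hermite coefficients.}
Let $D=\lfloor p^{c_1/2}\rfloor$. The vector $\ell=(\ell_i)$ has the same distribution under $\mathbb P_0$ and $\mathbb P_1$. Given $\ell$, the rows $\Y_i/\sqrt{t_{\ell_i}}$ are independent standard Gaussian vectors under $\mathbb P_0$. Let $A(\ell)$ be the sum of $\{\E_1(h\mid\ell)\}^2$ over the orthonormal Hermite products $h$ of degrees $1,\dots,D$ in these rows. By the Cauchy--Schwarz inequality, every polynomial $f$ of degree at most $D$ satisfies
\[
|\E_1f-\E_0f|^2\le\E A(\ell)\cdot\operatorname{Var}_0f .
\]
It remains to show that $\E A(\ell)\to0$.

There are at most $(pq+1)^D$ Hermite products, and each involves at most $D$ rows. All the measures in use, including the absolute values of the signed ones, have absolute moments of order $j$ bounded by $p^{Cj}$ for $1\le j\le2D$. Hence $A(\ell)\le p^{CD}$ always. The event that some $\ell_i$ equals $L+1$ has probability at most $p2^{-L}$, so it contributes $o(1)$.

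Suppose now that all $\ell_i\le L$. Given $\ell_i=l\ge1$, the odds of $\eta_i=1$ are $\omega$, while $\ell_i=0$ forces $\eta_i=0$. By \eqref{eq:match} and the convolution rule, the distribution of $\Y_i$ given $(P,\ell)$ is within $\exp(-p^{c_1})$ of $[\ell_i,f_{\ell_i}]$ in variation norm. By the Cauchy--Schwarz inequality and the moment bounds, replacing every row distribution by this signed measure changes $A(\ell)$ by at most $p^{CD}\exp(-p^{c_1}/2)=o(1)$.

Under $[l,f_l]$, the Hermite tensors of odd order in $y/\sqrt{t_l}$ have integral zero. The tensor of order $2j$ has integral
\[
\frac{(2j)!\,f_l^{(j)}(0)}{j!\,(2t_l)^j}\operatorname{Sym}(\Delta^{\otimes j}).
\]
Symmetrization does not increase norms, and $(2j)!\le4^j(j!)^2$. So the Hermite products having degree $2j_i$ in row $i$, with $m=\sum_ij_i$, contribute in total at most
\begin{equation}\label{eq:contrib}
\|\E\Delta^{\otimes m}\|^2\prod_if_{\ell_i}^{(j_i)}(0)^2=\E\ip\Delta{\Delta'}^m\prod_if_{\ell_i}^{(j_i)}(0)^2,
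\end{equation}
where $\Delta'$ is an independent copy of $\Delta$.

Realize $P$ as the projection onto the range of a $q\times r$ standard Gaussian matrix $V$. Then $P=\E(VV^T/q\mid P)$, and $\ip\Delta{\Delta'}=\ip P{\Delta'}$ because $\tr\Delta'=0$. Given $\Delta'$, the quadratic Gaussian polynomial $\ip{VV^T}{\Delta'}$ has mean zero and variance at most $2r^2$. Jensen's inequality and hypercontractivity give $\E|\ip\Delta{\Delta'}|^m\le(2Dr/q)^m$ for $m\le D$. Summing \eqref{eq:contrib} and using \eqref{eq:derivs},
\[
A(\ell)\le\Big\{1+C\epsilon^2\sum_{j\ge k}(8D\alpha^2/q)^j\Big\}^p-1+o(1).
\]
Here $8D\alpha^2/q\le8Dp^{-2\gamma}\to0$, and \eqref{eq:lowk} gives $p\epsilon^2(\alpha_0^2/q)^k\le1$. Hence
\[
A(\ell)\le\exp\{C(8Dp^{-2\gamma})^k\}-1+o(1)\to0,
\]
uniformly in $\ell$. This proves property 3.

Finally, let an estimator $\widetilde\bC$ have maximal risk $o(p^{-\gamma}\Gamma)$. By properties 1 and 2 and Markov's inequality, the event $\|\widetilde\bC\|^2\ge cp^{-\gamma}\Gamma/4$ has probability approaching zero under $\mathbb P_0$ and one under $\mathbb P_1$.
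\end{proof}

\end{document}
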